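\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsi}{\widetilde{\sigma}}
\DeclareMathOperator{\dist}{dist}

\title{On exact normality in estimation after a group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a group sequential trial with normal outcomes of known variance, which stops at the first analysis where the running sum lies outside a prescribed interval. Using the boundaries, we construct a randomized estimator and a standard error whose Wald statistic is exactly standard normal for every value of the mean. Compared with the naive one, the squared standard error is inflated by a factor whose expectation is at most of the order of the iterated logarithm of the ratio of the last to the first sample size. This order is optimal for Pocock trials with equal groups and fixed level. For power boundaries of any other shape, the expected inflation is bounded whatever the number of analyses. For a fixed relative spacing of the analyses, the estimator is asymptotically equivalent to the sample mean whenever the length of the trial is asymptotically deterministic. For each trial with finite upper boundaries, we also find the smallest inflation that can be guaranteed almost surely. It does not depend on the boundaries, and equals $\frac14\log L+O(1)$ for $L$ interim analyses and equal groups.
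\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

By a \emph{trial} we mean the following collection of objects:
\begin{itemize}
\item[-] a known number $\sigma>0$ and an unknown mean $\mu\in\RR$,
\item[-] outcomes $X_1,X_2,\ldots$, which under $\PP_\mu$ are independent with law $N(\mu,\sigma^2)$, and their sums $K_m=X_1+\cdots+X_m$,
\item[-] an integer $L\geq 1$ and integers $0=m_0<m_1<\cdots<m_{L+1}$,
\item[-] boundaries $-\infty\leq a_i<b_i\leq\infty$ and stopping sets $A_i=\RR\setminus(a_i,b_i)$ for $i\leq L$, together with $A_{L+1}=\RR$,
\item[-] the length $N$, which is the smallest $m_i$, $i\geq1$, such that $K_{m_i}\in A_i$.
\end{itemize}

Thus up to $L$ interim analyses take place, and the first one at which a boundary is reached ends the trial. The best known designs have \emph{power boundaries} \cite{WT87}: for some $C>0$ and some shape $\gamma\geq0$,
\begin{equation}\label{eq:Power}
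b_i=Cm_i^\gamma,\qquad\text{with } a_i=-b_i \text{ (two-sided) or } a_i=-\infty \text{ (one-sided)}.
\end{equation}
The shape $\gamma=1/2$ is due to Pocock \cite{P77}, and the shape $\gamma=0$ to O'Brien and Fleming \cite{OF79}.

The naive summary of a trial consists of the sample mean $\widehat\mu_N=K_N/N$ and the standard error $\sigma/\sqrt N$. Continuing \cite{BIM18}, Berckmoes, Ivanova and Molenberghs \cite{BIM20} studied it for $m_i=k_in$ and $n\to\infty$, with all other parameters fixed. For two-sided power boundaries, their theorem shows that $\sqrt N(\widehat\mu_N-\mu)/\sigma$ tends to $N(0,1)$ in total variation, unless
\begin{equation}\label{eq:Exceptions}
(\gamma,\mu)=(1/2,0)\qquad\text{or}\qquad(\gamma,|\mu|)=(1,C).
\end{equation}
They also show that normality can fail. The excluded means are exactly those at which the outcome of the interim analyses remains uncertain. So one would like to know whether some other estimator and standard error are normal at \emph{every} mean, and how much precision this costs.

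A \emph{pair} $(\tmu,\tsi)$ is a measurable function, with values in $\RR\times(0,\infty)$, of the observed data $(N,X_1,\ldots,X_N)$ and of an independent uniform random variable. It may depend on $\sigma$, the $m_i$ and the boundaries. We call it \emph{normal} if its Wald statistic $(\tmu-\mu)/\tsi$ has law $N(0,1)$ under $\PP_\mu$ for every $\mu$. All the usual one- and two-sided confidence intervals built from a normal pair are then exact. We measure the cost of a pair by its \emph{inflation}
\[
V=N\tsi^2/\sigma^2,
\]
which is $1$ for the naive pair.

Exact confidence intervals after a trial are classical \cite{S78,TRM84}, but they come from an ordering of the sample space and not from a normal pair. Woodroofe \cite{W86,W92} corrected the naive statistic so as to make it approximately normal. The device of giving predictable weights to the observations within a fixed variance budget is Fisher's variance spending \cite{F98}. Related weights yield asymptotically normal estimators in general adaptive experiments \cite{DMST18,HH21,KD21,YKZ23}. The closest results to ours are in \cite{KD21,YKZ23}. They need neither normal outcomes nor knowledge of the sampling rule, and they lose a logarithmic factor. For instance, the inflation in \cite[Corollary 3.2]{YKZ23} has order $\log(N/s_0)\{\log\log(N/s_0)\}^{1+\beta}$, for tuning parameters $s_0,\beta>0$. On the other hand, if normality is not required, the cost of optional stopping is only an iterated logarithm \cite{F64,KG20}. We show that, once the boundaries are used, exact normality is available at this smaller cost in expectation, and at a bounded cost for every shape $\gamma\neq1/2$.

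We proceed as follows. Section \ref{sec:Prelim} collects some tools. Sections \ref{sec:Upper} and \ref{sec:Lower} contain the two bounds on which the paper rests. In section \ref{sec:Main} we derive the main result, whose content is the following.
\begin{itemize}
\item[(A)] Every trial has a normal pair such that, for an absolute constant $c$,
\[
\sup_\mu\EE_\mu[V]\leq c\log\left(5+\log_2(m_{L+1}/m_1)\right).
\]
For power boundaries with $\gamma\neq1/2$, the bound $c\log(e+|\gamma-1/2|^{-1})$ also holds.
\item[(B)] This pair is asymptotically equivalent to the naive one if $m_1\to\infty$, the ratio $m_{L+1}/m_1$ is bounded, and $N$ is asymptotically deterministic.
\item[(C)] For two-sided Pocock trials with equal groups and fixed level, no normal pair improves on the order $\log\log L$ given by (A).
\item[(D)] In each trial with finite upper boundaries, the smallest constant that bounds the inflation of a normal pair almost surely is
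\begin{equation}\label{eq:Lambda}
\Lambda^*=\sum_{i=1}^{L+1}\frac{\sqrt{m_i}-\sqrt{m_{i-1}}}{\sqrt{m_i}+\sqrt{m_{i-1}}}.
\end{equation}
\item[(E)] At means such as those in \eqref{eq:Exceptions}, the lower bound in (D) persists for pairs that are only asymptotically normal under all local alternatives.
\end{itemize}
For equal groups, $\Lambda^*=\frac14\log L+O(1)$. So the logarithmic loss is unavoidable for a standard error proportional to $1/\sqrt N$, even when the boundaries are known, and (A) escapes it by letting $V$ be random. Section \ref{sec:Ex} gives examples, and section \ref{sec:Con} concludes.

\section{Preliminaries}\label{sec:Prelim}

After rescaling, we may and do take $\sigma=1$ in all proofs, and throughout sections \ref{sec:Prelim}--\ref{sec:Lower}. The letter $c$ denotes positive absolute constants, which may change from line to line, and $\xi$ denotes a standard normal variable.

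Join the points $(m_i,K_{m_i})$ by independent Brownian bridges, and continue the path independently after $m_{L+1}$. This gives a process $S_t=\mu t+W_t$, with $W$ a standard Brownian motion under $\PP_\mu$, such that $S_{m_i}=K_{m_i}$. Its restriction to $[0,N]$ can be generated from the observed sums without knowing $\mu$. Let $(\FF_t)$ be its right-continuous filtration, for which $N$ is a stopping time. By the reflection principle,
\begin{equation}\label{eq:Reflection}
\PP_\mu\Big[\sup_{t\leq u}|W_t|\geq x\sqrt u\Big]\leq2e^{-x^2/2}\qquad(x\geq0).
\end{equation}
On the observed data and the auxiliary randomness, Wald's likelihood ratio identity reads
\begin{equation}\label{eq:LR}
d\PP_\mu/d\PP_0=\exp(\mu K_N-\mu^2N/2).
\end{equation}

A \emph{weight} is a nonnegative predictable step process $w$, defined from $S$ without reference to $\mu$, such that
\[
Q=\int_0^Nw_t^2\,dt\leq1\qquad\text{and}\qquad B=\int_0^Nw_t\,dt>0.
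\]
The next lemma is the variance spending principle of \cite{F98}, with the unspent variance supplied by noise.

\begin{lem}\label{lem:Spend}
Let $w$ be a weight and $\eta$ a standard normal variable independent of $S$. Then
\[
\tmu=\frac1B\Big(\int_0^Nw_t\,dS_t+\eta\sqrt{1-Q}\Big),\qquad\tsi=\frac1B
\]
is a normal pair, with inflation $V=N/B^2\geq1$.
\end{lem}

\begin{proof}
The Wald statistic is $\int_0^Nw\,dW+\eta\sqrt{1-Q}$. Its characteristic function at $y$ is
\[
e^{-y^2/2}\,\EE_\mu\Big[\exp\Big(\ii y\int_0^Nw\,dW+y^2Q/2\Big)\Big]=e^{-y^2/2},
\]
since the exponential is the terminal value of a bounded martingale starting at $1$. By the Cauchy--Schwarz inequality, $B^2\leq N$.
\end{proof}

We will use three classical results.
\begin{itemize}
\item[-] \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM13}. If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\PP[F\leq\EE[F]-x]\leq e^{-x^2/(2\ell^2)}$ for $x\geq0$.
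\item[-] \emph{The Darling--Erd\H{o}s theorem} \cite{DE56}. With $\ell=\log\log L$, the random variables
\[
\sqrt{2\ell}\,\max_{1\leq i\leq L}|W_i|/\sqrt i-2\ell-\tfrac12\log\ell
\]
converge in law as $L\to\infty$.
\item[-] \emph{The Phragm\'en--Lindel\"of theorem} \cite[\S5.61]{T39}. Let $F$ be holomorphic near a closed sector of opening $\pi/\alpha$, and $O(\exp(|h|^\beta))$ there for some $\beta<\alpha$. Then any bound for $|F|$ on the two sides holds in the whole sector.
\end{itemize}

The following lemma is proved by the argument familiar from Hardy's uncertainty principle \cite{H33}.

\begin{lem}\label{lem:PL}
Let $F$ be holomorphic near the closed right half-plane. Suppose that, for some $C_0>0$, we have $|F(x+\ii y)|\leq C_0e^{C_0x^2}$ and $|F(x)|\leq C_0$ for all $x\geq0$ and $y\in\RR$. Then $|F|\leq\sup_y|F(\ii y)|$ on that half-plane.
\end{lem}

\begin{proof}
For $\varepsilon>0$, the function $F(h)e^{\ii\varepsilon h^2}$ has modulus $|F(h)|e^{-2\varepsilon xy}$ at $h=x+\ii y$. In the first quadrant, it is therefore bounded by $C_0$ on the real axis and wherever $2\varepsilon y\geq C_0x$. The rest of the quadrant is a sector of opening less than $\pi/2$, so the bound holds there too by the Phragm\'en--Lindel\"of theorem. Letting $\varepsilon\to0$ gives $|F|\leq C_0$ in the first quadrant. The fourth quadrant is treated in the same way. Now $F$ is bounded, and the Phragm\'en--Lindel\"of theorem applies to the half-plane.
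\end{proof}

\begin{lem}\label{lem:Support}
Let $\nu$ be a finite signed measure on $\RR$ such that $\int e^{hu}\,d|\nu|(u)\leq C_0e^{C_0h^2}$ for all real $h$, and put $\widehat\nu(h)=\int e^{hu}\,d\nu(u)$. If $e^{-bh}\widehat\nu(h)$ is bounded for $h\geq0$, then $\nu$ is concentrated on $(-\infty,b]$.
\end{lem}

\begin{proof}
Lemma \ref{lem:PL} gives $|\widehat\nu(x+\ii y)|\leq|\nu|(\RR)e^{bx}$ for $x\geq0$. Let $g$ be smooth with compact support in $[b+\delta,\infty)$, where $\delta>0$, and put $\check g(h)=\int g(u)e^{-hu}\,du$. Two integrations by parts give $|\check g(x+\ii y)|\leq\|g''\|_1e^{-(b+\delta)x}/(x^2+y^2)$ for $x>0$. By Fourier inversion,
\[
\int g\,d\nu=\frac1{2\pi}\int\widehat\nu(x+\ii y)\,\check g(x+\ii y)\,dy.
\]
The right-hand side tends to $0$ as $x\to\infty$.
\end{proof}

\section{A fundamental upper bound}\label{sec:Upper}

A weight of size $t^{-1/2}$ spends the same amount of variance at each doubling of the sample size, which is where the logarithmic loss comes from. We will spend variance only after an alarm has signalled that the trial may be about to stop. The work lies in showing that, whatever the mean, there are few alarms and they come early enough.

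For $k\in\mathbb Z$, put $u_k=2^k$ and $J_k=(2u_k,4u_k]$. Let $\JJ$ be the set of those $k$ for which the block $J_k$ contains some $m_i$. Sums over $k$ run over $\JJ$. Put
\begin{equation}\label{eq:Kappa}
d_k(\mu)=\min_{m_i\in J_k}\frac{\dist(\mu m_i,A_i)}{\sigma\sqrt{m_i}},\qquad
\kappa=\sup_{\mu\in\RR}\ \sum_{k:\,d_k(\mu)>1}e^{-d_k(\mu)},
\end{equation}
the distance to the empty set being $\infty$. The number $\kappa$ depends only on the design, and
\begin{equation}\label{eq:KappaBound}
\kappa\leq|\JJ|\leq2+\log_2(m_{L+1}/m_1).
\end{equation}
Further, let
\[
\lambda=\sqrt{128\log(e+\kappa)},\qquad r_k=\sqrt{u_k}/\lambda,\qquad\theta_k=S_{u_k}/u_k.
\]
The \emph{alarm time} $\tau_k$ is the first $t$ such that, for some $m_i\in J_k$,
\begin{equation}\label{eq:Alarm}
m_i-r_k^2\leq t\leq m_i\qquad\text{and}\qquad\dist\big(S_t+\theta_k(m_i-t),A_i\big)\leq r_k.
\end{equation}
It is $\infty$ if there is no such $t$. It is defined from the unstopped process $S$, it is a stopping time, and it exceeds both $3u_k/2$ and $m_1/2$.

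Order the finite alarm times increasingly, breaking ties by $k$. The rank $R_k$ of $\tau_k$ is known at time $\tau_k$. Define
\begin{equation}\label{eq:AlarmWeight}
w_t=\max_{k:\,\tau_k<\infty}\ \frac{1_{\{\tau_k<t\leq\tau_k+r_k^2\}}}{r_k\sqrt{R_k(R_k+1)}}.
\end{equation}
This process is predictable, it vanishes on $[0,m_1/2]$, and $\int_0^\infty w_t^2\,dt\leq\sum_{j\geq1}\frac1{j(j+1)}=1$.

Fix $\mu$ for the rest of this section, and write $\|\cdot\|_p$ for the norm of $L^p(\PP_\mu)$. Put $G_k=\sup_{t\leq4u_k}|W_t|/\sqrt{u_k}$. Then
\begin{equation}\label{eq:G}
\PP_\mu[G_k\geq x]\leq2e^{-x^2/8}\quad(x\geq0),\qquad r_k|\theta_k-\mu|=\frac{|W_{u_k}|}{\lambda\sqrt{u_k}}\leq\frac{G_k}\lambda.
\end{equation}
Theorem \ref{thm:Upper} rests on two lemmas, which deal with the alarms where $G_k\leq\lambda$ and $G_k>\lambda$ respectively.

\begin{lem}\label{lem:Good}
Let $D_k$ be the event that $S_{m_i}\in A_i$ for some $m_i\in J_k$. Then
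\[
\PP_\mu[\tau_k<\infty,\ G_k\leq\lambda\mid\FF_{u_k}]\leq4e^9\,\PP_\mu[D_k\mid\FF_{u_k}].
\]
\end{lem}

\begin{proof}
We drop the index $k$. The event $\Gamma=\{\max(|W_u|,|W_{3u/2}|)\leq\lambda\sqrt u\}$ contains $\{G\leq\lambda\}$ and belongs to $\FF_\tau$. Let $D^\pm$ be the event that $S_{m_i}\pm2r\in A_i$ for some $m_i\in J$.

On $\Gamma\cap\{\tau<\infty\}$, take the smallest $i$ for which \eqref{eq:Alarm} holds at $t=\tau$. Since $|\theta-\mu|r^2\leq r$ on $\Gamma$, the point $S_\tau+\mu(m_i-\tau)$ is within distance $2r$ of a closed half-line contained in $A_i$. Given $\FF_\tau$, the increment $W_{m_i}-W_\tau$ is zero or points in the direction of this half-line with probability at least $1/2$, and then $D^+$ or $D^-$ occurs. Hence
\[
\PP_\mu[\Gamma,\ \tau<\infty\mid\FF_u]\leq2\,\PP_\mu[\Gamma\cap D^+\mid\FF_u]+2\,\PP_\mu[\Gamma\cap D^-\mid\FF_u].
\]
The increment $\Delta=W_{3u/2}-W_u$ has the $N(0,u/2)$ density $g$, and $|\Delta|\leq2\lambda\sqrt u$ on $\Gamma$. For $|x|\leq2\lambda\sqrt u$,
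\[
\frac{g(x)}{g(x\pm2r)}\leq\exp\Big(\frac{4r|x|+4r^2}{u}\Big)\leq e^9.
\]
Put $p(x)=\PP_\mu[D\mid\FF_u,\Delta=x]$. Changing $\Delta$ translates all the $S_{m_i}$ with $m_i\in J$ by the same amount. Therefore
\[
\PP_\mu[\Gamma\cap D^\pm\mid\FF_u]\leq\int_{|x|\leq2\lambda\sqrt u}p(x\pm2r)g(x)\,dx\leq e^9\int p(x)g(x)\,dx=e^9\,\PP_\mu[D\mid\FF_u].\qedhere
\]
\end{proof}

\begin{lem}\label{lem:Bad}
The events $E_k=\{\tau_k\leq N,\ G_k>\lambda\}$ satisfy $\sum_k\PP_\mu[E_k]^{1/8}\leq c$.
\end{lem}

\begin{proof}
First let $d_k=d_k(\mu)>1$. If \eqref{eq:Alarm} holds, then
\[
\dist(\mu m_i,A_i)\leq r_k+|W_t|+|\theta_k-\mu|r_k^2\leq\sqrt{u_k}\,(1+2G_k).
\]
So $E_k$ implies both $G_k>\lambda$ and $G_k\geq(d_k-1)/2$. Taking the geometric mean of the two resulting bounds from \eqref{eq:G}, we get $\PP_\mu[E_k]\leq2\exp(-\lambda^2/16-(d_k-1)^2/64)$. Thus
\[
\PP_\mu[E_k]^{1/8}\leq c\,e^{-\lambda^2/128}e^{-d_k}=c\,\frac{e^{-d_k}}{e+\kappa}.
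\]
By the definition of $\kappa$, these terms add up to at most $c$.

Now let $k_1<k_2<\cdots$ be the indices with $d_k\leq1$. For each $l$, there are an analysis time $s_l\in J_{k_l}$ and a choice of sign such that the standard normal variable $\xi_l=\pm W_{s_l}/\sqrt{s_l}$ has the property that $\xi_l\geq1$ implies $N\leq s_l$. For $l<l'$, the correlation of $\xi_l$ and $\xi_{l'}$ has modulus at most $2^{(1+l-l')/2}$. So the covariance matrix has absolute row sums, and hence operator norm, at most $8$. It follows that $F_q=\sum_{l\leq q}(\xi_l-1)_+$ is a $\sqrt{8q}$-Lipschitz function of a standard Gaussian vector. Its mean is $\beta q$, where $\beta=\EE[(\xi-1)_+]>0$. Gaussian concentration gives $\PP_\mu[F_q=0]\leq e^{-\beta^2q/16}$.

The event $E_{k_j}$ implies $N>u_{k_j}$, and $u_{k_j}\geq s_l$ for $l\leq j-2$. Hence, for $j\geq3$,
\[
\PP_\mu[E_{k_j}]\leq\PP_\mu[F_{j-2}=0]\leq e^{-\beta^2(j-2)/16}.
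\]
The eighth roots of these terms also add up to at most $c$.
\end{proof}

\begin{thm}\label{thm:Upper}
The process \eqref{eq:AlarmWeight} is a weight. For every $\mu$, its inflation satisfies
\[
\|V\|_2\leq c\log(e+\kappa).
\]
\end{thm}

\begin{proof}
\emph{The number of alarms.} Let $M$ be the number of $k$ with $\tau_k\leq N$. Let $\chi_k$ be the indicator of $\{N>u_k,\ \tau_k<\infty,\ G_k\leq\lambda\}$, which is $\FF_{4u_k}$-measurable. Then $M\leq\sum_k\chi_k+\sum_k1_{E_k}$.

The event $\{N>u_j\}\cap D_j$ implies $u_j<N\leq4u_j$, so it occurs for at most two values of $j$. As $u_j\geq4u_k$ for $j\geq k+2$, Lemma \ref{lem:Good} yields
\[
\EE_\mu\Big[\sum_{j\geq k}\chi_j\Bigm|\FF_{4u_k}\Big]\leq2+8e^9.
\]
Now use $(\sum_k\chi_k)^8\leq8!\sum_{j_1\leq\cdots\leq j_8}\chi_{j_1}\cdots\chi_{j_8}$, and sum out the indices from last to first by conditioning. This gives $\|\sum_k\chi_k\|_8\leq c$. Together with Lemma \ref{lem:Bad} and Minkowski's inequality,
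\begin{equation}\label{eq:M}
\|M\|_8\leq c.
\end{equation}

\emph{The warning time.} On $\{\tau_k<\infty\}$, put
\[
\rho_k=\inf\{v\geq0:|S_{\tau_k+v}-S_{\tau_k}-\theta_kv|\geq r_k\}>0,\qquad H_k=\max(1,r_k^2/\rho_k).
\]
Let $\zeta_k=r_k|\theta_k-\mu|$ and $x\geq\max(1,2\zeta_k)$. If $H_k>x$, then $|W_{\tau_k+v}-W_{\tau_k}|\geq r_k/2$ for some $v\leq r_k^2/x$. By the strong Markov property and \eqref{eq:Reflection}, this has probability at most $2e^{-x/8}$ given $\FF_{\tau_k}$. Hence $\EE_\mu[H_k^8\mid\FF_{\tau_k}]\leq c(1+\zeta_k)^8$.

Let $H=\max\{H_k:\tau_k\leq N\}$. We split according to whether $G_k\leq\lambda$, and use \eqref{eq:G} and the Cauchy--Schwarz inequality. With \eqref{eq:M} and Lemma \ref{lem:Bad}, this gives
\begin{equation}\label{eq:H}
\EE_\mu[H^8]\leq c\sum_k\EE_\mu\big[(1+\zeta_k)^8;\tau_k\leq N\big]\leq c\,\EE_\mu[M]+c\sum_k\PP_\mu[E_k]^{1/2}\leq c.
\end{equation}

\emph{The inflation.} Suppose that $N=m_i\in J_k$. Then \eqref{eq:Alarm} holds at $t=N$, so $\tau_k\leq N$ and $R_k\leq M$. If $\tau_k>N-r_k^2$, the distance in \eqref{eq:Alarm} for this $i$ exceeds $r_k$ just before $\tau_k$, so by continuity it is at least $r_k$ at $\tau_k$. Since $S_N\in A_i$, it follows that $\rho_k\leq N-\tau_k$. In all cases, therefore, $\min(N-\tau_k,r_k^2)\geq r_k^2/H$. Consequently
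\[
B\geq\frac{r_k}{\sqrt2\,MH}>0,\qquad V=\frac N{B^2}\leq8\lambda^2M^2H^2.
\]
By H\"older's inequality, \eqref{eq:M} and \eqref{eq:H}, we obtain $\|V\|_2\leq8\lambda^2\|M\|_8^2\|H\|_8^2\leq c\lambda^2$.
\end{proof}

\section{A fundamental lower bound}\label{sec:Lower}

We now consider arbitrary normal pairs, which need not come from a weight. In order to cover weak limits as well, we work with the following abstract setting.

Let $0=t_0<t_1<\cdots<t_{L+1}$ and $\Lambda>0$, and put $f_i=\sqrt{t_i/\Lambda}$. Let $(I,K,Y,B)$ be a random vector in $\{1,\ldots,L+1\}\times\RR^3$, and put $\mathcal L_h=\exp(hK-h^2t_I/2)$. We assume that
\begin{itemize}
\item[(i)] for every real $h$, the measure $\mathcal L_h\,d\PP$ is a probability under which $Y-hB$ has law $N(0,1)$;
\item[(ii)] there are real numbers $b_i$ such that $\EE[\mathcal L_h;I>i]\leq\exp(b_ih-t_ih^2/2)$ for all $h\geq0$ and $i\in\{1,\ldots,L\}$;
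\item[(iii)] $B\geq f_I$ almost surely, and $\PP[I=L+1]>0$.
\end{itemize}
By (i), $Y$ is standard normal, and for all real $h$ and $s$,
\begin{equation}\label{eq:MGF}
\EE[e^{hK}]\leq e^{t_{L+1}h^2/2},\qquad\EE\big[\mathcal L_he^{s(Y-hB)}\big]=e^{s^2/2}.
\end{equation}

\begin{lem}\label{lem:CR}
Almost surely, $B^2\leq t_I$.
\end{lem}

\begin{proof}
Let $\beta>\sqrt{t_i}$, and let $p$ be the probability of $\{I=i,\ B\geq\beta,\ |K|+|Y|\leq C_0\}$. Taking $h=-r$ and $s=\beta r$ in \eqref{eq:MGF} gives $p\leq\exp((t_i-\beta^2)r^2/2+O(r))$ as $r\to\infty$. So $p=0$ for every $C_0$.
\end{proof}

For $s>0$, define finite measures $\pi_i$ and finite signed measures $\nu_i$ on $\RR$ by
\[
\pi_i(\cdot)=\EE\big[e^{sY};I=i,\ K-sB\in\cdot\,\big],\qquad\nu_0=e^{s^2/2}\delta_0,\qquad\nu_i=\nu_{i-1}*N(0,t_i-t_{i-1})-\pi_i.
\]
By \eqref{eq:MGF}, Lemma \ref{lem:CR} and the Cauchy--Schwarz inequality, each $\nu_i$ satisfies the integrability condition of Lemma \ref{lem:Support}. By induction on $i$, for real $h$,
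\begin{equation}\label{eq:NuHat}
\widehat\nu_i(h)=e^{t_ih^2/2}\,\EE\big[\mathcal L_he^{s(Y-hB)};I>i\big].
\end{equation}
In particular, $\nu_{L+1}=0$. The next lemma says that the precision promised on stopping at an analysis also constrains the paths that continue.

\begin{lem}\label{lem:Key}
For $1\leq i\leq L$ and $s>0$, the measure $\nu_i$ is concentrated on $(-\infty,b_i-sf_i]$.
\end{lem}

\begin{proof}
Fix $\beta>\max(\sqrt{t_{L+1}},f_i)$ and put $\rho=\beta-f_i>0$. Then $0\leq\beta-B\leq\beta$ almost surely, and $\beta-B\leq\rho$ on $\{I=i\}$. For integers $p\geq0$, consider the entire functions
\begin{equation}\label{eq:Fp}
F_p(h)=e^{t_ih^2/2}\,\EE[(\xi+\beta h)^p]-\sum_{j=1}^ie^{(t_i-t_j)h^2/2}\,\EE\big[(Y+(\beta-B)h)^pe^{hK};I=j\big].
\end{equation}
By (i), for real $h$,
\begin{equation}\label{eq:FpReal}
F_p(h)=e^{t_ih^2/2}\,\EE\big[\mathcal L_h(Y-hB+\beta h)^p;I>i\big].
\end{equation}
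Let $p\geq1$. We need three estimates, in which $C_p$ denotes numbers that do not depend on $h$.

First, \eqref{eq:Fp}, \eqref{eq:MGF} and the Cauchy--Schwarz inequality give, for all complex $h$,
\[
|F_p(h)|\leq C_p(1+|h|)^pe^{C_p(\operatorname{Re}h)^2}.
\]

Second, let $h\geq0$. By (ii), the part of \eqref{eq:FpReal} where $|Y-hB|\leq2\sqrt{t_i}\,h$ has modulus at most $C_ph^pe^{b_ih}$. The complementary event has probability at most $2e^{-2t_ih^2}$ under $\mathcal L_h\,d\PP$. By (i) and the Cauchy--Schwarz inequality, it contributes at most $C_p(1+h)^pe^{-t_ih^2/2}$. Hence
\[
|F_p(h)|\leq C_p(1+h)^pe^{b_ih}\qquad(h\geq0).
\]

Third, let $h=\ii y$. Since $\|\xi\|_p^2\leq p$, we have $\EE[(\xi^2+z^2)^{p/2}]\leq(p+z^2)^{p/2}$ for real $z$, by Minkowski's inequality if $p\geq2$ and by Jensen's if $p=1$. Put $\Delta=t_i-t_{i-1}$ and $q=1+\beta^2/\Delta$, so that $(p+\beta^2y^2)e^{-\Delta y^2/p}\leq qp$. Treating the term $j=i$ of \eqref{eq:Fp} separately, we find
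\[
|F_p(\ii y)|\leq2e^{-\Delta y^2/2}(p+\beta^2y^2)^{p/2}+(p+\rho^2y^2)^{p/2}\leq3\,\big|\sqrt{qp}+\ii\rho y\big|^p.
\]

These estimates allow us to apply Lemma \ref{lem:PL} to $F_p(h)e^{-b_ih}(\sqrt{qp}+\rho h)^{-p}$. For $h\geq0$ and $\varepsilon>0$, it gives
\[
|F_p(h)|\leq3e^{b_ih}(\sqrt{qp}+\rho h)^p\leq3e^{b_ih}\Big\{\big((1+\varepsilon)\rho h\big)^p+\big((1+1/\varepsilon)\sqrt{qp}\big)^p\Big\}.
\]
Also $|F_0(h)|\leq e^{b_ih}$, by (ii). Since the constants $C_p$ have disappeared, we can sum over $p$. The series $\sum_p(x\sqrt p)^p/p!$ converges for every $x$, so \eqref{eq:NuHat} and \eqref{eq:FpReal} yield, for $h\geq0$,
\[
\widehat\nu_i(h)=e^{-s\beta h}\sum_{p\geq0}\frac{s^p}{p!}F_p(h)=O\big(e^{(b_i-sf_i+\varepsilon s\rho)h}\big).
\]
Apply Lemma \ref{lem:Support} and let $\varepsilon\to0$.
\end{proof}

\begin{thm}\label{thm:Lower}
Assume (i)--(iii), and let $W$ be a standard Brownian motion. Then, for every $s>0$ and every real $b_{L+1}$,
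\begin{equation}\label{eq:FunIneq}
\EE\big[e^{sY};I=L+1,\ K\leq b_{L+1}\big]\leq e^{s^2/2}\,\PP\big[W_{t_i}\leq b_i-sf_i\text{ for }1\leq i\leq L+1\big].
\end{equation}
Moreover, $\Lambda\geq\Lambda^*$, where $\Lambda^*$ is given by \eqref{eq:Lambda} with $t_i$ in place of $m_i$.
\end{thm}

\begin{proof}
Since $\pi_i\geq0$, Lemma \ref{lem:Key} gives, for $1\leq i\leq L$,
\[
\nu_i\leq1_{(-\infty,\,b_i-sf_i]}\cdot\big(\nu_{i-1}*N(0,t_i-t_{i-1})\big).
\]
Restriction and convolution with a probability preserve the order of signed measures. Also $\pi_{L+1}=\nu_L*N(0,t_{L+1}-t_L)$, because $\nu_{L+1}=0$. Iterating, we obtain
\[
\pi_{L+1}(\cdot)\leq e^{s^2/2}\,\PP\big[W_{t_i}\leq b_i-sf_i\text{ for }1\leq i\leq L,\ W_{t_{L+1}}\in\cdot\,\big].
\]
Evaluate this at $(-\infty,b_{L+1}-sf_{L+1}]$ and use $B\geq f_I$ to get \eqref{eq:FunIneq}.

By (iii), we can choose $b_{L+1}$ and $C_0$ such that $\{I=L+1,\ K\leq b_{L+1},\ Y\geq-C_0\}$ has positive probability. The left-hand side of \eqref{eq:FunIneq} is then at least $e^{-O(s)}$ as $s\to\infty$.

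For the right-hand side, put $v_i=1/(\sqrt{t_i}+\sqrt{t_{i-1}})$ for $i\leq L+1$, and $v_{L+2}=0$. These numbers decrease. By summation by parts, $T=\sum_i(v_i-v_{i+1})W_{t_i}$ has variance $\sum_iv_i^2(t_i-t_{i-1})=\Lambda^*$, and $\sum_i(v_i-v_{i+1})f_i=\Lambda^*/\sqrt\Lambda$. So the event on the right implies $T\leq O(1)-s\Lambda^*/\sqrt\Lambda$, and the right-hand side is at most
\[
\exp\Big(\frac{s^2}2\Big(1-\frac{\Lambda^*}\Lambda\Big)+O(s)\Big).
\]
Comparing the two sides as $s\to\infty$ gives $\Lambda\geq\Lambda^*$.
\end{proof}

\section{The main result}\label{sec:Main}

Recall that $\Lambda^*$ and $\kappa$ are defined in \eqref{eq:Lambda} and \eqref{eq:Kappa}.

\begin{thm}\label{thm:Main}
To every trial as in section \ref{sec:Intro} one can assign a normal pair $(\tmu,\tsi)$ with the following two properties.
\begin{itemize}
\item[(A)] For an absolute constant $c$,
\[
\sup_{\mu\in\RR}\EE_\mu[V]\leq c\log(e+\kappa)\leq c\log\big(5+\log_2(m_{L+1}/m_1)\big).
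\]
\item[(B)] Consider a sequence of trials and means along which $m_1\to\infty$, the ratio $m_{L+1}/m_1$ is bounded, and $\max_i\PP_\mu[N=m_i]\to1$. Then $V\to1$ and $\sqrt N(\tmu-\widehat\mu_N)/\sigma\to0$ in probability.
\end{itemize}
Furthermore, the following hold.
\begin{itemize}
\item[(C)] Fix $\alpha\in(0,1)$. Let $m_i=in$ and $b_i=-a_i=C\sigma\sqrt{m_i}$, with $C$ chosen so that $\PP_0[N\leq m_L]=\alpha$. There are $c_\alpha>0$ and $L_\alpha$, depending only on $\alpha$, such that for $L\geq L_\alpha$ every normal pair has $\sup_\mu\EE_\mu[V]\geq c_\alpha\log\log L$.
\item[(D)] Let $b_1,\ldots,b_L$ be finite. A normal pair with $V\leq\Lambda$ almost surely exists if and only if $\Lambda\geq\Lambda^*$.
\item[(E)] Let $m_i=k_in$, with $L$ and the $k_i$ fixed and $n\to\infty$. The boundaries may depend on $n$. Let $\mu_0$ be such that
\[
\sup_n\max_{i\leq L}\frac{b_i-\mu_0m_i}{\sqrt n}<\infty\qquad\text{and}\qquad\liminf_n\PP_{\mu_0}[N=m_{L+1}]>0.
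\]
Take any sequence of pairs whose Wald statistics converge weakly to $N(0,1)$ under $\mu=\mu_0+h/\sqrt n$, for every real $h$. Then $\liminf_n\PP_{\mu_0}[V>\Lambda]>0$ for every $\Lambda<\Lambda^*$.
\end{itemize}
\end{thm}

\begin{rem}
The pairs we construct use auxiliary randomness, and are not functions of $(N,K_N)$. They depend on the data only through the sums $K_{m_i}$ with $m_i\leq N$. If $m_1\geq2$, the contrast $X_1-X_2$ is independent of these sums and has a known continuous law, so it can serve as the source of randomness.
\end{rem}

\begin{rem}\label{rem:General}
The necessity in (D) uses only that the trial surely stops when $K_{m_i}\geq b_i$, and that it reaches $m_{L+1}$ with positive probability. Subject to the latter condition, it thus also covers the randomized rules of \cite{BIM20}, which stop with probability $\psi(K_{m_i}/m_i^\gamma)$, whenever $\psi(x)=1$ for large $x$.
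\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
(A) Let $w^\circ$ be the weight \eqref{eq:AlarmWeight} and $V^\circ$ its inflation. We modify $w^\circ$ when an early part of the path already predicts $N$.

For $l\in\{2,\ldots,m_1+1\}$, put $\vartheta_l=lS_{m_1/l}/m_1$ and $\delta_l=l/\sqrt{m_1}$, so that $\PP_\mu[|\vartheta_l-\mu|>\delta_l]\leq2e^{-l/2}$. Let $\Omega_l$ be the event that some $m_i$ satisfies
\[
\PP_\vartheta[N=m_i]\geq1-l^{-6}\quad\text{for all }\vartheta\in[\vartheta_l-\delta_l,\vartheta_l+\delta_l].
\]
This $m_i$ is unique, and we call it $N_l$. On $\Omega_l\cap\{|\vartheta_l-\mu|\leq\delta_l\}$, it equals the nonrandom value that $N$ takes with $\PP_\mu$-probability at least $1-l^{-6}$. Hence, for every $\mu$,
\begin{equation}\label{eq:Wrong}
\PP_\mu[\Omega_l,\ N\neq N_l]\leq2e^{-l/2}+l^{-6}\leq c\,l^{-6}.
\end{equation}
If no $\Omega_l$ occurs, put $\ell=1$ and $w=w^\circ$. Otherwise let $\ell$ be the largest $l$ for which $\Omega_l$ occurs, and put
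\[
w_t=\max\Big(\frac{w^\circ_t}{\sqrt\ell},\ \sqrt{\frac{1-1/\ell}{N_\ell}}\;1_{\{m_1/\ell<t\leq N_\ell\}}\Big).
\]
For $l\geq2$, the event $\{\ell=l\}$ belongs to $\FF_{m_1/l}$, and $w^\circ$ vanishes on $[0,m_1/2]$. So $w$ is predictable. Also $\int w_t^2\,dt\leq1$, so $w$ is a weight. We take the normal pair given by Lemma \ref{lem:Spend}.

We always have $V\leq\ell V^\circ$. If $\ell\geq2$ and $N=N_\ell$, then $B\geq(1-1/\ell)^{3/2}\sqrt N$, whence
\begin{equation}\label{eq:Right}
V\leq(1-1/\ell)^{-3}\leq8.
\end{equation}
By \eqref{eq:Wrong}, the Cauchy--Schwarz inequality and Theorem \ref{thm:Upper},
\[
\EE_\mu[V]\leq8+\|V^\circ\|_2\Big(1+c\sum_{l\geq2}l\cdot l^{-3}\Big)\leq c\log(e+\kappa).
\]
The second inequality in (A) follows from \eqref{eq:KappaBound}.

(B) Let $m$ be the most probable value of $N$ under $\PP_\mu$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of $m_{L+1}$ outcomes, gives
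\[
\PP_\vartheta[N\neq m]\leq\PP_\mu[N\neq m]^{1/2}\exp\big(m_{L+1}(\vartheta-\mu)^2/2\big).
\]
For fixed $l\geq2$, this tends to $0$ uniformly over $|\vartheta-\mu|\leq2\delta_l$. So eventually $\Omega_l$ contains $\{|\vartheta_l-\mu|\leq\delta_l\}$. By \eqref{eq:Wrong} and \eqref{eq:Right},
\[
\limsup\PP_\mu\big[V>(1-1/l)^{-3}\big]\leq2e^{-l/2}+c\sum_{j\geq l}j^{-6}.
\]
Since $l$ is arbitrary and $V\geq1$, we have $V\to1$ in probability.

The Wald statistic $Z$ and $W_m/\sqrt m$ are both standard normal. By the It\^o isometry, their covariance is
\[
m^{-1/2}\,\EE_\mu\Big[\int_0^{\min(N,m)}w_t\,dt\Big]\geq\EE_\mu[V^{-1/2};N=m]\to1.
\]
Hence $Z-W_m/\sqrt m\to0$ in $L^2$. It follows that $\sqrt N(\tmu-\widehat\mu_N)=\sqrt V Z-W_N/\sqrt N\to0$ in probability.

(C) We use a change of measure over many scales, in the spirit of \cite{F64,KG20}. By the Darling--Erd\H{o}s theorem,
\[
C^2/2=\log\log L+\tfrac12\log\log\log L+O(1).
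\]
So, for large $L$, we have $C\geq2$ and $e^{C^2/2}/C\geq c'_\alpha\log(4L)$, where $c'_\alpha>0$.

Take a normal pair with $v=\sup_\mu\EE_\mu[V]<\infty$. By the Cauchy--Schwarz inequality, $\EE_\mu[\sqrt N|\tmu-\mu|]\leq\sqrt v$. Hence, for all $\mu$,
\begin{equation}\label{eq:Markov}
\PP_\mu\big[\sqrt N|\tmu-\mu|\geq C/4\big]\leq\varepsilon,\qquad\text{where }\varepsilon=4\sqrt v/C.
\end{equation}
In particular, the event $E=\{N\leq m_L,\ \sqrt N|\tmu|<C/4\}$ has $\PP_0[E]\geq\alpha-\varepsilon$.

Integrate \eqref{eq:Markov} against $d\mu/|\mu|$ over the set $(C-1)/\sqrt{Ln}\leq|\mu|\leq C/\sqrt n$, whose mass is at most $\log(4L)$. On $E$, consider those $\mu$ that have the sign of $K_N$ and satisfy $C-1\leq|\mu|\sqrt N\leq C$. They lie in the set of integration and have mass at least $1/C$. For each of them, $\sqrt N|\tmu-\mu|\geq C/4$, and the likelihood ratio \eqref{eq:LR} is at least $e^{(C^2-1)/2}$. By Fubini's theorem,
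\[
\varepsilon\log(4L)\geq(\alpha-\varepsilon)\,e^{(C^2-1)/2}/C.
\]
So $\varepsilon$ is bounded below by a positive number depending only on $\alpha$. As $v=\varepsilon^2C^2/16$, (C) follows.

(D) Let $w_t=1/\big(\sqrt{\Lambda^*}(\sqrt{m_i}+\sqrt{m_{i-1}})\big)$ for $m_{i-1}<t\leq m_i$. Then $\int_0^{m_{L+1}}w_t^2\,dt=1$ and $B=\sqrt{N/\Lambda^*}$. Lemma \ref{lem:Spend} gives a normal pair with $V=\Lambda^*$.

Conversely, take a normal pair with $V\leq\Lambda$. Put $t_i=m_i$, define $I$ by $N=m_I$, and consider $K=K_N$, $Y=\tmu/\tsi$ and $B=1/\tsi$ under $\PP_0$. Condition (i) of section \ref{sec:Lower} holds by \eqref{eq:LR}. For $h\geq0$,
\[
\EE_0[\mathcal L_h;I>i]=\PP_h[N>m_i]\leq\PP_h[K_{m_i}\leq b_i]\leq\exp(b_ih-m_ih^2/2),
\]
which is (ii). Condition (iii) holds because $V\leq\Lambda$ and $a_i<b_i$. Theorem \ref{thm:Lower} gives $\Lambda\geq\Lambda^*$.

(E) Suppose that $\PP_{\mu_0}[V>\Lambda]\to0$ along a subsequence. Put $t_i=k_i$, define $I_n$ by $N=k_{I_n}n$, and let
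\[
K^{(n)}=\frac{K_N-\mu_0N}{\sqrt n},\qquad Y_n=\frac{\tmu-\mu_0}{\tsi},\qquad B_n=\frac1{\sqrt n\,\tsi}.
\]
At $\mu_0+h/\sqrt n$, the Wald statistic is $Y_n-hB_n$, and the likelihood ratio with respect to $\mu_0$ is $\exp(hK^{(n)}-h^2t_{I_n}/2)$. Under $\PP_{\mu_0}$, the variable $|K^{(n)}|$ is stochastically smaller than $\max_i|W_{k_i}|$. So this ratio and its reciprocal are bounded in $L^2(\PP_{\mu_0})$, uniformly in $n$.

It follows that $Y_n-B_n$, which is tight under $\mu_0+1/\sqrt n$, is also tight under $\mu_0$. So is $Y_n$, and therefore so is $B_n$. Along a further subsequence, $(I_n,K^{(n)},Y_n,B_n)$ converges weakly under $\mu_0$ to some $(I,K,Y,B)$. By uniform integrability of the likelihood ratios, the limit satisfies (i). The computation in (D) gives (ii) for each $n$, with $b_i$ replaced by $\sup_n(b_i-\mu_0m_i)/\sqrt n$, and this also passes to the limit. Finally, $V\leq\Lambda$ means $B_n\geq\sqrt{t_{I_n}/\Lambda}$, so the hypotheses and the portmanteau theorem give (iii). Theorem \ref{thm:Lower} yields $\Lambda\geq\Lambda^*$.
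\end{proof}

\begin{cor}\label{cor:Power}
Consider a trial with power boundaries \eqref{eq:Power}, and the normal pair of Theorem \ref{thm:Main} (A) and (B).
\begin{itemize}
\item[(1)] If $\gamma\neq1/2$, then $\sup_\mu\EE_\mu[V]\leq c\log(e+|\gamma-1/2|^{-1})$, whatever $C$, $L$ and the $m_i$.
\item[(2)] Let the boundaries be two-sided, $m_i=k_in$ and $n\to\infty$, with all other parameters fixed. Outside the cases \eqref{eq:Exceptions}, $V\to1$ and $\sqrt N(\tmu-\widehat\mu_N)\to0$ in probability. In the cases \eqref{eq:Exceptions}, the conclusion of (E) holds with $\mu_0=\mu$, so that no sequence of normal pairs has $V\to1$ in probability.
\end{itemize}
\end{cor}

\begin{proof}
(1) Put $\gamma_*=\min(|\gamma-1/2|,1/2)$. It suffices to show that $\kappa\leq8/\gamma_*$. For $i\leq L$, the ratio $\dist(\mu m_i,A_i)/\sqrt{m_i}$ is the positive part of $g(\log m_i)$, where
\[
g(x)=Ce^{(\gamma-1/2)x}-\mu'e^{x/2},
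\]
with $\mu'=|\mu|$ in the two-sided case and $\mu'=\mu$ in the one-sided case. Unless $g$ vanishes identically, $g'$ has at most one zero. So, for $y>0$, the set $\{y\leq g\leq2y\}$ consists of at most two intervals.

Let $z=(\log8)/\gamma_*$, $p=e^{(\gamma-1/2)z}$ and $q=e^{z/2}$. Then $q\geq8$, either $p\geq8$ or $p\leq1/8$, and
\[
g(x+2z)+pq\,g(x)=(p+q)\,g(x+z).
\]
Suppose that these three values of $g$ all lie in $[y,2y]$. If $p\geq8$, the left side exceeds $pqy$ and the right side is at most $pqy/2$. If $p\leq1/8$, the left side is at most $qy/2$ and the right side is at least $qy$. Both are impossible.

Thus each of the two intervals has length less than $2z$, and corresponds to at most $2+2z/\log2\leq7/\gamma_*$ blocks. Taking $y=1,2,4,\ldots$ gives $\kappa\leq(14/\gamma_*)\sum_{j\geq0}e^{-2^j}\leq8/\gamma_*$.

(2) Outside the cases \eqref{eq:Exceptions}, $|K_m|/m^\gamma$ converges in probability, as $m\to\infty$, to a constant in $[0,\infty]$ other than $C$. So $N=m_1$ with probability tending to $1$, or $N=m_{L+1}$ with probability tending to $1$, and (B) applies.

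If $(\gamma,\mu)=(1/2,0)$, then $b_i/\sqrt n$ and $\PP_0[N=m_{L+1}]>0$ do not depend on $n$. If $(\gamma,\mu)=(1,C)$, then $b_i-\mu m_i=0$, and $\PP_\mu[N=m_{L+1}]$ tends to $\PP[W_{k_i}<0\text{ for all }i\leq L]>0$. In both cases (E) applies, and $\Lambda^*>1$. The case $(\gamma,\mu)=(1,-C)$ follows by symmetry.
\end{proof}

For two-sided power boundaries, Corollary \ref{cor:Power} (2) shows that exact normality at all means is asymptotically free precisely at those means where \cite{BIM20} proves the sample mean to be asymptotically normal.

\section{Some examples}\label{sec:Ex}

We take $\sigma=1$ in this section.

\begin{exa}
Let $L=1$, $m_1=n$ and $m_2=2n$, and let $b_1$ be finite. Then $\Lambda^*=4-2\sqrt2$. Write $\overline X_1$ and $\overline X_2$ for the two group means. The optimal pair in Theorem \ref{thm:Main} (D) has $\tsi=\sqrt{\Lambda^*/N}$ and
\[
\tmu=\begin{cases}\overline X_1+(\sqrt2-1)\,\eta/\sqrt n&\text{if }N=n,\\[2pt]\frac1{\sqrt2}\,\overline X_1+\big(1-\frac1{\sqrt2}\big)\overline X_2&\text{if }N=2n.\end{cases}
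\]
Its confidence intervals are exact at all levels, and about $8\%$ wider than the naive ones. For $L+1$ equal groups,
\[
\Lambda^*=\sum_{i=1}^{L+1}\big(\sqrt i-\sqrt{i-1}\big)^2=\tfrac14\log L+O(1),
\]
which gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\hline
number of groups&2&3&4&5&10\\\hline
inflation $\Lambda^*$&1.172&1.273&1.344&1.400&1.573\\
relative width $\sqrt{\Lambda^*}$&1.082&1.128&1.159&1.183&1.254\\\hline
\end{tabular}
\end{center}
For O'Brien--Fleming boundaries, the best almost sure bound on the inflation thus tends to infinity with $L$, while the best expected inflation stays bounded by Corollary \ref{cor:Power} (1).
\end{exa}

\begin{exa}
The lower bound $\Lambda^*$ can fail if stopping is never certain, so the condition on $\psi$ in Remark \ref{rem:General} cannot be dropped. Let $m_1=n$ and $m_2=2n$, and stop at $n$ with probability $\Phi(K_n/\sqrt n)$, where $\Phi$ is the standard normal distribution function.

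This probability equals $\PP_\mu[S_{n/2}>0\mid S_n]$. Draw the bridge on $[0,n]$ conditionally on $S_{n/2}>0$ if the trial stopped, and conditionally on $S_{n/2}\leq0$ otherwise. Then $S$ is again a Brownian motion with drift $\mu$, and $N$ is known at time $n/2$.

Take $w$ constant on $(0,n/2]$ with integral $x\sqrt{n/\Lambda}$, and constant on $(n/2,N]$ with the value that makes $B=\sqrt{N/\Lambda}$. Then
\[
\Lambda Q=2x^2+2(1-x)^2\ \text{ if }N=n,\qquad\Lambda Q=2x^2+\tfrac23(\sqrt2-x)^2\ \text{ if }N=2n.
\]
For $x=0.43$, both numbers are below $1.02$. The proof of Lemma \ref{lem:Spend} therefore gives a normal pair with $V=1.02<4-2\sqrt2$.
\end{exa}

\section{Concluding remarks}\label{sec:Con}

For normal outcomes with known variance and known continuation intervals, a group sequential trial can always be summarized by an estimate and a standard error for which normal theory is exact. The expected inflation is at most of iterated logarithmic order, and among power boundaries only the Pocock shape makes it unbounded. If the upper boundaries are finite and the inflation has to be bounded almost surely, its optimal value is $\Lambda^*$, which depends only on the times of the analyses.

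The constant in Theorem \ref{thm:Main} (A) that comes out of our proof is very large, so that part determines orders of magnitude and not the inflation in a given small trial. We have not found the best constant. Nor have we treated unknown variance or non-normal outcomes, or decided whether (A) extends to continuation regions that are not intervals.

\end{document}
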